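# Square-root acceleration of modified SOR sweeps for a class of sparse positive definite systems, and the exceptional entry 1/2

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** We study SOR sweeps in which every update has its own relaxation parameter in $[0,2]$. The matrices are symmetric positive definite and scaled to unit diagonal. They have at most $\Delta$ nonzero entries per row, each of modulus at least $\gamma$, and principal minors of order $m$ at least $\gamma^m$. This covers all sparse positive definite integer matrices with bounded entries. If no off-diagonal entry is closer than $\gamma$ to $\pm1/2$, then some schedule of parameters halves the energy norm of every error in $C\sqrt{\kappa}\,(1+\log\kappa)^C$ sweeps. Here $\kappa$ is the condition number and $C$ depends only on $\Delta$ and $\gamma$. Neither Property A, a sign condition nor momentum is needed. The value $1/2$ is a true exception: for an explicit family in the class, order $\kappa$ sweeps are necessary, even with adaptively chosen orderings and parameters in $[0,2]$. Complex parameters with $|1-\omega|\le1$ remove the exception. The upper bounds are existence results with very large constants.

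**KEYWORDS:** modified SOR method, Property A, reflection group, square-root acceleration

**MSC2010:** 65F10, 20F55

## INTRODUCTION

We consider the linear system

$$Ax=b, \tag{1}$$

where $A\in\mathbb R^{n\times n}$ is symmetric positive definite. Relaxation methods are unaffected by diagonal scaling, so we assume that $A$ has unit diagonal, and $\kappa$ denotes the condition number after this scaling. Errors are measured in the energy norm.

For sparse $A$, the Gauss–Seidel method halves the error in $O(\kappa)$ sweeps. Young showed that overrelaxation improves the asymptotic rate from order $1/\kappa$ to order $1/\sqrt\kappa$ when $A$ has Property A and is consistently ordered [1]. Kahan obtained the same order for Stieltjes matrices [2]. More recent results concern two subspaces [3], two blocks [4], or long gradient steps that may increase the energy [5]. The effect of the ordering is studied in [6, 7].

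Xie and Ma [8] tried to improve SSOR for the block two-by-two form of a complex symmetric system by giving the forward and backward sweeps different parameters in $(0,2)$. They found the same optimal convergence factor as with one parameter [9]. The reason is that, with two blocks, the two sweeps merge into one SOR sweep [10]. This raises the question of what freely chosen parameters in this range can achieve when there is no two-block structure. We study it for positive definite systems, the kind solved in every step of their method.

For an integer $\Delta\ge2$ and $0<\gamma\le1/2$, let $\mathcal A(\Delta,\gamma)$ consist of the symmetric positive definite matrices, of any order and with unit diagonal, such that

- (A1) every row has at most $\Delta$ nonzero entries;
- (A2) every nonzero entry has modulus at least $\gamma$;
- (A3) every principal submatrix $A_X$ satisfies $\det A_X\ge\gamma^{|X|}$.

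A positive definite integer matrix with diagonal entries at most $d$, where $d\ge2$, satisfies (A2) and (A3) after scaling, with $\gamma=1/d$. Condition (A3) also holds if the elimination pivots in some ordering are at least $\gamma$. The graph of $A$ may be any graph of bounded degree.

On this class the answer depends on a single number. If the off-diagonal entries stay away from $\pm1/2$, parameters in $[0,2]$ give Young's square-root acceleration up to logarithms (Theorem 2). If entries $\pm1/2$ are allowed and $\Delta\ge5$, they give only a constant factor over Gauss–Seidel in the worst case (Theorem 1 and Example 1). To our knowledge, neither statement appears in the literature.

The proofs borrow several ideas. The lower bound is a bottleneck argument of the kind used for routing by matchings [11]. The upper bound uses Lück's determinant argument [12], a form of the Kadison–Singer theorem [13, 14], the Solovay–Kitaev recursion [15], a five-term sequence known from composite pulses and quantum algorithms [16, 17], and amplification by two reflections with auxiliary storage [18, 19]. The main difficulty is that relaxation has no auxiliary storage, so it must be found among the unknowns themselves.

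## THE MODIFIED SOR ITERATIVE METHOD

**Algorithm 1** Pointwise modified SOR method.

Step 1: Input $A$, $b$ and an initial vector $x$. Set $k=1$.

Step 2: Choose an ordering of the indices and parameters $\omega_{k,1},\dots,\omega_{k,n}$.

Step 3: For each $j$ in this ordering, replace $x_j$ by $x_j+\omega_{k,j}(b-Ax)_j$.

Step 4: Stop, or set $k:=k+1$ and return to Step 2.

Step 3 is one *sweep*, and $e^k$ denotes the error after $k$ sweeps. Point SOR, SSOR and their two-parameter version are special cases.

We write $\langle x,y\rangle=y^*Ax$ for the energy inner product and $\|\cdot\|$ for its vector and operator norms. The Euclidean norm is $|\cdot|$. The coordinate vectors $v_j$ satisfy $\langle v_i,v_j\rangle=a_{ij}$, and we put $H_X=\operatorname{span}\{v_j:j\in X\}$. For a subspace $U$, let $P_U$ be the energy-orthogonal projection onto $U$, and put

$$Q_U=I-P_U,\qquad R_U=I-2P_U .$$

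A vector used as a subscript stands for its span. Distances between indices are taken in the graph of $A$.

Relaxing the index $j$ multiplies the error by $I-\omega P_{v_j}$, and

$$\|(I-\omega P_{v_j})e\|^2=\|e\|^2-\bigl(1-|1-\omega|^2\bigr)|\langle e,v_j\rangle|^2 . \tag{2}$$

Thus $[0,2]$ is exactly the real range in which the energy never increases. The parameter $0$ skips an index, and the parameter $2$ applies the reflection $R_{v_j}$.

Two consecutive relaxations of one index merge into one, with parameter $\omega+\tau-\omega\tau$. This is the collapse seen in [8]. A longer backward and forward sequence does something more useful. If $g$ is a product of the reflections $R_{v_i}$, then $g^{-1}$ is the reversed product, and

$$g(I-\omega P_{v_j})g^{-1}=I-\omega P_{gv_j}.$$

This is a relaxation in a new direction. The available directions are determined by the group that the reflections generate.

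We first record two standard facts.

**Lemma 1** *Let $A$ satisfy (A1). A sweep with parameter $1$ on $X$ and $0$ elsewhere, in any ordering, fixes $H_X^\perp$ pointwise. It maps $H_X$ into itself with norm at most $(1-\lambda_{\min}(A_X)/\Delta^2)^{1/2}$.*

*Proof*: Only the bound needs proof. Let $e\in H_X$ and let $d$ be the total correction. By (2), $\|e\|^2$ decreases by $|d|^2$. Also $(I+L)d=-A_Xe$, where $L$ is the strictly lower part of $A_X$ in the given ordering. The absolute row and column sums of $I+L$ are at most $\Delta$. Hence $\Delta^2|d|^2\ge|A_Xe|^2\ge\lambda_{\min}(A_X)\|e\|^2$. □

Since $A$ has unit diagonal, (A1) also gives $1\le\lambda_{\max}(A)\le\Delta$ and $\lambda_{\min}(A)\ge1/\kappa$.

**Lemma 2 (Ref. 20)** *A finite irreducible group generated by reflections of $\mathbb R^m$, $m\ge5$, has type $A_m$, $B_m$, $D_m$, $E_6$, $E_7$ or $E_8$, and each of its reflections is the reflection in a root. In particular, the inner product of two unit roots has modulus $0$, $1/2$, $1/\sqrt2$ or $1$.*

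Reflections in a basis with irreducible Gram matrix generate an irreducible group. Indeed, each basis vector lies in a given invariant subspace or in its orthogonal complement, and non-orthogonal vectors lie in the same one.

## A LOWER BOUND FOR ALL PARAMETERS IN [0,2]

**Theorem 1** *Let $A$ be an irreducible symmetric positive definite matrix of order $n$, with unit diagonal, that satisfies (A1). Suppose that $R_{v_1},\dots,R_{v_n}$ generate a finite group. This holds whenever all off-diagonal entries lie in $\{0,\pm1/2\}$. Then there is an initial error $e^0\ne0$ such that, for all orderings and all parameters in $[0,2]$,*

$$\|e^k\|\ge\Bigl(1-\frac{18\Delta k}{n}\Bigr)\|e^0\|,\qquad k=0,1,\dots \tag{3}$$

*Proof*: If the off-diagonal entries lie in $\{0,\pm1/2\}$, the reflections are integer matrices preserving a positive definite form. They therefore generate a finite group.

For $n\le8$ the bound is trivial. For $n\ge9$, Lemma 2 gives type $A_n$, $B_n$ or $D_n$. We may thus identify the energy space isometrically with the sum-zero hyperplane of $\mathbb R^m$, $m=n+1$, in the first case, and with $\mathbb R^m$, $m=n$, in the other two. In the standard basis $(\epsilon_a)$, every $v_j$ is $\pm\epsilon_a$ or $(\pm\epsilon_a\pm\epsilon_b)/\sqrt2$.

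Regard $v_j$ as a loop at $a$ or an edge $ab$. The resulting graph on $m$ nodes is connected, because the $v_j$ span the space and $A$ is irreducible. A spanning tree omits at most one of the $n$ vectors. Tree edges with a common node are not orthogonal, so the tree has degree at most $\Delta$. After changing signs of coordinates, all tree edges have the form $(\epsilon_a-\epsilon_b)/\sqrt2$. No change is needed in type $A_n$.

Remove a centroid of the tree, and let $X$ be the node set of the largest remaining component. Then $(m-1)/\Delta\le|X|\le m/2$, and exactly one tree edge leaves $X$. Put

$$e^0=\mathbf 1_X-\frac{|X|}{m}\mathbf 1 .$$

This vector has sum zero and maximum norm at most $1$, and

$$\|e^0\|^2\ge\frac{|X|}{2}\ge\frac{4n}{9\Delta}.$$

It is orthogonal to every $v_j$ except, possibly, the tree edge leaving $X$ and the omitted vector.

For $\omega\in[0,2]$, the map $I-\omega P_{v_j}$ is a convex combination of $I$ and the signed permutation $R_{v_j}$. Hence every intermediate error $e$ has maximum norm at most $1$, so $|\langle e,v_j\rangle|\le\sqrt2$. One relaxation changes $\langle e,e^0\rangle$ by $-\omega\langle e,v_j\rangle\langle v_j,e^0\rangle$. This has modulus at most $4$ and vanishes for all but two indices. Therefore $\langle e^k,e^0\rangle\ge\|e^0\|^2-8k$, and the Cauchy–Schwarz inequality gives (3). □

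**Remark 1** The same $e^0$ works for all schedules. The bound therefore covers greedy, random and adaptive choices, even if they use the exact solution.

## ACCELERATED VARIANT OF THE METHOD

**Theorem 2** *For every $\Delta\ge2$ and $0<\gamma\le1/2$ there is a constant $C$ with the following property. For each $A\in\mathcal A(\Delta,\gamma)$ there is a schedule of*

$$k\le C\sqrt\kappa\,(1+\log\kappa)^C$$

*sweeps, with parameters depending only on $A$, such that $\|e^k\|\le\frac12\|e^0\|$ for every $e^0$ and all orderings. The parameters can be chosen*

*(i) in $\{0,1,2\}$, or alternatively in $(0,2)$, if $\bigl||a_{ij}|-\frac12\bigr|\ge\gamma$ for all $i\ne j$;*

*(ii) in the complex disc $|1-\omega|\le1$, without any further assumption.*

The components of the graph can be treated simultaneously. On a component with at most $\Delta^{80}$ indices, (A1) and (A3) bound the smallest eigenvalue from below, so Lemma 1 suffices. For the rest of this section we therefore assume that $A$ is irreducible and $n>\Delta^{80}$. A ball of radius $r$ has at most $\Delta^r$ indices, so a geodesic of length $80$ starts at every index. All constants below depend only on $\Delta$ and $\gamma$.

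We use two published results.

**Lemma 3 (Ref. 21)** *An infinite irreducible subgroup of $O(m)$ generated by reflections is dense in $O(m)$.*

**Lemma 4 (Ref. 14)** *Let $\xi_i$ be finitely many independent real random variables with finite support, let $u_i$ be real vectors, and put $\sigma^2=\bigl\|\sum_i\operatorname{Var}(\xi_i)(u_iu_i^{\mathrm T})^2\bigr\|_2$. Then some outcome satisfies $\bigl\|\sum_i(\xi_i-\mathbb E\xi_i)u_iu_i^{\mathrm T}\bigr\|_2\le4\sigma$.*

### Storage among the unknowns

Choose a maximal set $Z$ of indices, called *sites*, with mutual distances at least $162$. Every index is within distance $161$ of a site. From each site take a geodesic of length $80$ and select its $41$ indices in even positions. Let $K$ be the set of all these *storage indices*. No two are adjacent, so $A_K=I$.

Let $J$ be the complement of $K$, and define

$$Y=H_K,\qquad w_j=Q_Yv_j=v_j-\sum_{i\in K}a_{ij}v_i,\qquad \hat w_j=\frac{w_j}{\|w_j\|}\quad(j\in J).$$

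The $w_j$ form a basis of $Y^\perp$. Their Gram matrix is the Schur complement $S$ of $A_K$ in $A$. It couples only indices at distance at most $2$, and

$$\kappa^{-1}I\preceq S\preceq\Delta I,\qquad \det S_X\ge\gamma^{\Delta|X|}\quad(X\subset J). \tag{4}$$

For the last bound, note that $\det S_X$ equals the principal minor of $A$ on $X$ together with its neighbours in $K$.

The next lemma gives private storage to enough indices that the others form a well-conditioned system.

**Lemma 5** *There are constants $\lambda>0$ and $\rho\ge4$, a partition $J=F\cup G$, and vectors $f_j\in\{v_i:i\in K\}$ for $j\in J$, such that:*

*(a) $S_F\succeq(\lambda/5)I$;*

*(b) the index of $f_j$ is within distance $\rho$ of $j$;*

*(c) the vectors $f_j$, $j\in G$, are distinct.*

*Proof*: Put $\eta=1/(49\Delta^{161})$ and $h(t)=\lambda/(t+\lambda)$. If $S_X$ has $\nu$ eigenvalues below $\sqrt\lambda$, then (4) gives $\gamma^{\Delta|X|}\le\lambda^{\nu/2}\Delta^{|X|}$. Also $\operatorname{tr}h(S_X)\le\nu+\sqrt\lambda\,|X|$. We can therefore fix a constant $\lambda\in(0,1)$ such that

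$$\operatorname{tr}h(S_X)\le\eta|X|/2\qquad\text{for all }X\subset J .$$

Choose a polynomial $q$, of constant degree $r$, with $|h-q|\le\eta/4$ on $[0,\Delta]$. Put $\ell_j=h(S)_{jj}$. For $X\subset J$, let $X^+$ consist of the indices of $J$ within distance $2r$ of $X$. Then $q(S)_{jj}=q(S_{X^+})_{jj}$ for $j\in X$, so

$$\sum_{j\in X}\ell_j\le\operatorname{tr}h(S_{X^+})+\eta|X|/2\le\eta|X^+|.$$

At least $|X^+|/\Delta^{161}$ sites lie within distance $2r+161$ of $X$, and this number is at least $49\sum_{j\in X}\ell_j$. By the max-flow min-cut theorem there are numbers $\pi_{jz}\ge0$, supported on pairs $(j,z)\in J\times Z$ at distance at most $2r+161$, with

$$\sum_z\pi_{jz}=49\ell_j,\qquad\sum_j\pi_{jz}\le1 .$$

Let $y_j$ be the $j$th column of $h(S)^{1/2}$, so that $|y_j|^2=\ell_j$. Apply Lemma 4 to independent Bernoulli variables $\xi_{jz}$ with means $\pi_{jz}$ and the vectors

$$u_{jz}=(y_j/|y_j|,\ \epsilon_z)\in\mathbb R^J\oplus\mathbb R^Z .$$

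The positive semidefinite matrix $\sum\pi_{jz}u_{jz}u_{jz}^{\mathrm T}$ has first diagonal block $49h(S)$. Its second diagonal block is diagonal, with entries at most $1$. Its norm is thus at most $50$. Since $|u_{jz}|^2=2$, we get $\sigma^2\le100$, and some outcome deviates from the mean by at most $40$.

Let $G$ consist of those $j$ for which some $\xi_{jz}=1$ in this outcome, and let $F=J\setminus G$. The second block shows that each site is selected at most $41$ times. We can therefore give each $j\in G$ its own storage index at a site that it selected. For $j\in F$, use a nearest site. This proves (b) and (c) with $\rho=2r+241$.

Finally, let $x\in\mathbb R^J$ vanish on $G$, and put $y=(S+\lambda I)^{1/2}x$. Then $y^{\mathrm T}y_j=\sqrt\lambda\,x_j=0$ for $j\in G$. Testing the first block on $y$ gives

$$49\lambda|x|^2\le40\,x^{\mathrm T}(S+\lambda I)x ,$$

which implies (a). □

### Local transformations by sweeps

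Call a sweep *admissible* if its parameters lie in $\{0,1,2\}$ in case (i), or in the disc $|1-\omega|\le1$ in case (ii). Call a contraction *cheap* if, for every $0<\varepsilon\le1/3$, it is within $\varepsilon$ of a product of at most $C\log^C(1/\varepsilon)$ admissible sweeps. The same parameters must work for all orderings.

Approximation errors add in a product of contractions. Consequently, a contraction is cheap if, for every $\varepsilon$, it is within $\varepsilon$ of a product of $O(\log^2(1/\varepsilon))$ cheap operators with common constants. We apply this rule only a bounded number of times.

Let $\mathcal B_j$ be the ball of radius $\rho$ about $j$. Colour the indices greedily with $p=\Delta^{2\rho+1}$ colours, so that distinct indices of one colour have distance greater than $2\rho+1$. The spaces $H_{\mathcal B_j}$ belonging to one colour are then mutually orthogonal. A *layer* is a product $\prod_jg_j$ over indices of one colour, where each $g_j$ is real, energy-orthogonal and equal to the identity on $H_{\mathcal B_j}^\perp$.

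**Lemma 6** *Every layer is cheap, with constants independent of the layer.*

*Proof*: Fix one ball $\mathcal B$. It is connected and contains a geodesic of length $4$, so $5\le m:=|\mathcal B|\le\Delta^\rho$. The compact set

$$\mathcal C=\Bigl\{t:\ \gamma\le t\le\sqrt{(1-\gamma^3)/2},\ \ |t-\tfrac12|\ge\gamma\Bigr\}\cup\{1-\gamma^2\}$$

avoids $0$, $1/2$, $1/\sqrt2$ and $1$. We first find a real unit vector $u\in H_{\mathcal B}$ and an index $l\in\mathcal B$ such that $|\langle u,v_l\rangle|\in\mathcal C$ and $R_u$ is a product of at most five admissible relaxations in $\mathcal B$.

Case (i): Take consecutive indices $i,l,i'$ on the geodesic. Since $a_{ii'}=0$, (A3) gives $a_{il}^2+a_{li'}^2\le1-\gamma^3$. Thus $u=v_i$ or $u=v_{i'}$ works.

Case (ii): Take adjacent indices $i,l$, so that $\gamma^2\le a_{il}^2\le1-\gamma^2$. Relaxation at $i$ with $\omega=1-\mathrm e^{\mathrm i\phi}$ is unitary and sends $v_l$ to a vector $z$ with

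$$\langle z,v_l\rangle=1-a_{il}^2+a_{il}^2\mathrm e^{\mathrm i\phi}.$$

Choose $\phi$ so that this number has modulus $1-\gamma^2$. Write $z=\alpha v_l+\alpha'v'$, where $v'\in H_{\{i,l\}}$ is a real unit vector orthogonal to $v_l$. A unitary relaxation at $l$ gives $\alpha$ the phase of $\alpha'$. The product $g$ of these two relaxations sends $v_l$ to a unimodular multiple of a real vector $u$ as required, and $R_u=gR_{v_l}g^{-1}$.

In both cases, Lemmas 2 and 3 show that $R_u$ and the $R_{v_i}$, $i\in\mathcal B$, generate a dense subgroup of $O(H_{\mathcal B})\cong O(m)$. We call products of these generators *words*.

The density is uniform. Consider all tuples $(v_1,\dots,v_m,u)$ of unit vectors in Euclidean $\mathbb R^m$ such that

- the Gram determinant of the $v_i$ is at least $\gamma^m$;
- the pairs with $|\langle v_i,v_l\rangle|\ge\gamma$ form a connected graph;
- $|\langle u,v_l\rangle|\in\mathcal C$ for some $l$.

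These tuples form a compact set, and each generates a dense group. A finite list of words that is an $\varepsilon_0/2$-net of $O(m)$ for one tuple is an $\varepsilon_0$-net for nearby tuples. Hence, for fixed $\varepsilon_0>0$, words of bounded length form an $\varepsilon_0$-net for every tuple.

We now apply the Solovay–Kitaev recursion. Suppose that words of length at most $L$ form an $\varepsilon$-net, with $\varepsilon$ small. Given $g\in O(m)$, choose such a word $w$ with $gw^{-1}=\exp\Lambda$, where $\Lambda$ is skew and $\|\Lambda\|\le2\varepsilon$.

The matrices $\Lambda_{ij}=\epsilon_i\epsilon_j^{\mathrm T}-\epsilon_j\epsilon_i^{\mathrm T}$ satisfy $\Lambda_{ij}=[\Lambda_{il},\Lambda_{lj}]$ for distinct $i,j,l$. So $\Lambda$ is a sum of $\binom m2$ commutators $[\Lambda',\Lambda'']$ of skew matrices of norm at most $\sqrt{2\varepsilon}$. If $a$ and $b$ are words within $\varepsilon$ of $\exp\Lambda'$ and $\exp\Lambda''$, then

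$$aba^{-1}b^{-1}=I+[a-I,b-I]a^{-1}b^{-1}=I+[\Lambda',\Lambda'']+O(\varepsilon^{3/2}).$$

Multiplying these commutators and $w$ gives a word of length at most $2m^2L$ within $O(\varepsilon^{3/2})$ of $g$. If $\varepsilon\le\varepsilon_0$ and $\varepsilon_0$ is small enough, this error is at most $\varepsilon^{5/4}$. Iteration gives accuracy $\varepsilon$ with length $C\log^C(1/\varepsilon)$.

Approximate each $g_j$ of the layer in this way. In the $t$th sweep, perform the $t$th relaxation of every word and give all other indices the parameter $0$. The words act on mutually orthogonal subspaces. Hence the ordering is irrelevant, and the total error is the largest of the individual errors. □

### Reflection in the well-conditioned part

Put $U=\operatorname{span}\{w_j:j\in F\}$.

**Lemma 7** *The reflection $R_U$ is cheap.*

*Proof*: Let $U_t$ be spanned by the $w_j$, $j\in F$, of colour at most $t$. We show by induction on $t\le p$ that $R_{U_t}$ is cheap, starting from $U_0=\{0\}$.

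Let $N$ be spanned by the orthonormal vectors $\hat w_j$, $j\in F$, of colour $t$. Let $\Theta_\beta$ rotate each of the corresponding planes $\operatorname{span}\{\hat w_j,f_j\}$ through the angle $\beta$. Both $R_N$ and $\Theta_\beta$ are layers.

Choose an orthonormal basis of $U_{t-1}$ consisting of eigenvectors of the compression of $P_N$ to $U_{t-1}$. Write each basis vector as

$$u=c\,a+s\,d,\qquad c,s\ge0,\quad c^2+s^2=1,$$

with unit vectors $a\perp N$ and $d\in N$. If $s=0$, omit $d$. The coefficients of $u$ in the basis $(w_j)$ have squared Euclidean norm at least $1/\Delta$, by (4). Lemma 5(a) therefore gives

$$c^2=\operatorname{dist}(u,N)^2\ge\frac{\lambda}{5\Delta}. \tag{5}$$

The vectors $a,d$ lie in $Y^\perp$, whereas $\Theta_{\pi/2}d\in Y$. It follows that the spaces $\operatorname{span}\{a,d,\Theta_{\pi/2}d\}$ belonging to different basis vectors are mutually orthogonal. They are invariant under every $\Theta_\beta$. The map $R=R_{U_{t-1}}$ acts as $R_u$ on each of them, and as the identity on their common orthogonal complement.

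Take $\beta=\arccos\frac14$, put $R'=\Theta_\beta R\,\Theta_{-\beta}$ and $R''=\Theta_{\pi-\beta}R\,\Theta_{\beta-\pi}$, and replace $R$ by

$$R''R'R\,R'R''. \tag{6}$$

On each of the above spaces, (6) is the reflection in $\tilde u=R_{u''}R_{u'}u$, where $u'=\Theta_\beta u$ and $u''=\Theta_{\pi-\beta}u$. We have

$$\langle u,u'\rangle=1-\tfrac34s^2,\qquad\langle u,u''\rangle=1-\tfrac54s^2,\qquad\langle u',u''\rangle=1-\tfrac18s^2 .$$

Hence the component of $\tilde u$ along $a$ is

$$\tilde c=c\bigl(1-2\langle u,u'\rangle-2\langle u,u''\rangle+4\langle u,u'\rangle\langle u',u''\rangle\bigr)=c\bigl(1+\tfrac12s^2+\tfrac38s^4\bigr),$$

and

$$\tilde s^2=1-\tilde c^2=\frac{40s^6+15s^8+9s^{10}}{64}\le s^6 .$$

The rest of $\tilde u$ lies in the same plane of rotation, so the step can be repeated. After $i$ steps we have a product of $O(5^i)$ cheap factors, which is within $2\max s^{3^i}$ of the reflection in the span of the vectors $a$. By (5), accuracy $\varepsilon$ requires only $O(\log^2(1/\varepsilon))$ factors. Since $U_t$ is the orthogonal sum of this span and $N$, multiplication by $R_N$ completes the induction. □

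### The accelerated schedule

*Proof of Theorem 2*: Let $G_t$ be the part of $G$ of colour $t$. Let $\Gamma_t$ be the layer formed by the reflections in $\hat w_j-f_j$, $j\in G_t$. Each of them exchanges $\hat w_j$ and $f_j$. Define

$$\Gamma=\Gamma_p\cdots\Gamma_1,\qquad V=Y\oplus U=H_{F\cup K},\qquad V'=\Gamma^{-1}Y .$$

We show that the reflections and complementary projections of $V$ and $V'$ are cheap, bound the angle between these spaces, and then construct the schedule.

Since $A_K=I$, both $R_Y$ and $Q_Y$ are single sweeps. By Lemmas 6 and 7, the operators

$$R_V=R_YR_U,\qquad R_{V'}=\Gamma^{-1}R_Y\Gamma,\qquad Q_{V'}=\Gamma^{-1}Q_Y\Gamma$$

are cheap. For $x\in V$ we have

$$\|x\|^2=x_F^{\mathrm T}S_Fx_F+|x_K+A_{KF}x_F|^2 ,$$

where $A_{KF}$ is the block with rows $K$ and columns $F$. By Lemma 5(a), $\lambda_{\min}(A_{F\cup K})$ is thus bounded below by a positive constant. Lemma 1 shows that $Q_V$ is cheap as well.

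Next let $x\in V^\perp$, and put $x^{(0)}=x$, $x^{(t)}=\Gamma_tx^{(t-1)}$ and $s=\|P_{V'}x\|=\|P_Y\Gamma x\|$. By Lemma 5(c), for $j\in G_t$ only the reflection belonging to $j$ changes the component along $f_j$. Therefore

$$\langle x^{(t-1)},f_j\rangle=0,\qquad\alpha_j:=\langle x^{(t-1)},\hat w_j\rangle=\langle\Gamma x,f_j\rangle .$$

It follows that $\sum_{j\in G}\alpha_j^2\le s^2$ and

$$\|x^{(t)}-x^{(t-1)}\|=\Bigl\|\sum_{j\in G_t}\alpha_j(f_j-\hat w_j)\Bigr\|\le\sqrt2\,s .$$

The vectors $\hat w_j$, $j\in G_t$, are orthonormal, so

$$\sum_{j\in G_t}\langle x,\hat w_j\rangle^2\le\bigl(s+\sqrt2(t-1)s\bigr)^2\le4p^2s^2 .$$

Now $\|w_j\|\le1$, the vector $x$ lies in $Y^\perp$, and $\langle x,w_j\rangle=0$ for $j\in F$. Summing over the colours and using (4), we obtain

$$\frac{\|x\|^2}{\kappa}\le\sum_{j\in J}\langle x,w_j\rangle^2\le4p^3\|P_{V'}x\|^2\qquad(x\in V^\perp). \tag{7}$$

Finally, consider

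$$M=\Bigl[\prod_{i=0}^{m-1}Q_V(R_VR_{V'})^{2^i}\Bigr]Q_VQ_{V'}Q_V . \tag{8}$$

This operator vanishes on $V$. Take an orthonormal basis of $V^\perp$ consisting of eigenvectors of $Q_VQ_{V'}Q_V$, and let $x$ be one of them, with eigenvalue $\cos^2\theta$, $0\le\theta\le\pi/2$. By (7), $\sin\theta\ge(4p^3\kappa)^{-1/2}$.

If $\theta<\pi/2$, the plane spanned by $x$ and $P_{V'}x$ is invariant under both projections, and $R_VR_{V'}$ rotates it through $2\theta$. If $\theta=\pi/2$, then $R_VR_{V'}x=-x$. In either case $Q_V(R_VR_{V'})^lx=\cos(2l\theta)\,x$. Thus

$$Mx=\cos^2\theta\prod_{i=1}^{m}\cos(2^i\theta)\,x=\cos\theta\,\frac{\sin(2^{m+1}\theta)}{2^{m+1}\sin\theta}\,x ,$$

and $\|M\|\le2^{-m}\sqrt{p^3\kappa}$.

Take the least $m$ for which this bound is at most $1/4$. Then (8) consists of $\nu=O(\sqrt\kappa)$ cheap factors. Approximating each to within $1/(8\nu)$ gives at most $C\sqrt\kappa\,(1+\log\kappa)^C$ admissible sweeps whose product has norm at most $3/8$. In case (i), the parameters can be moved into $(0,2)$ while keeping the norm below $1/2$, by continuity and because there are finitely many orderings. □

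## EXAMPLES

The following examples are analytic. The first shows that the condition in Theorem 2(i) cannot be dropped.

**Example 1** Let $B$ be the node–edge incidence matrix of an oriented complete binary tree of depth $h$, which has $n=2^{h+1}-2$ edges. Put $A=\frac12B^{\mathrm T}B$. Its off-diagonal entries are $0$ or $\pm1/2$, and $2A$ is a positive definite integer matrix. Hence $A\in\mathcal A(5,1/2)$, and $\lambda_{\max}(A)\le3$.

Each entry $x_j$ is, up to sign, the sum of the entries of $Bx$ over the subtree below the edge $j$. The subtrees at depth $i$ are disjoint and have fewer than $2^{h-i+1}$ nodes each. The Cauchy–Schwarz inequality gives

$$|x|^2\le\sum_{i=1}^h2^{h-i+1}|Bx|^2=2n\,x^{\mathrm T}Ax ,$$

so $\kappa\le6n$. By Theorem 1, a suitable initial error cannot be halved in fewer than

$$\frac n{180}\ge\frac{\kappa}{1080}$$

sweeps, whatever the orderings and the parameters in $[0,2]$. By Lemma 1, Gauss–Seidel needs at most $36\kappa$ sweeps. In particular, $\kappa\to\infty$ as $h\to\infty$, and the lower bound is sharp up to a constant.

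A proper colouring of the edges with three colours puts $A$ in block three-by-three form with identity diagonal blocks. The acceleration available for two blocks can thus fail already for three.

Combining this example with Theorem 2 gives the dichotomy announced in the introduction.

**Corollary 1** *Let $\Delta\ge5$ and $0<\gamma\le1/2$, and let $E\subset[\gamma,1]$ be closed. Consider the matrices in $\mathcal A(\Delta,\gamma)$ whose nonzero off-diagonal entries have modulus in $E$, and parameters in $[0,2]$.*

*(i) If $1/2\notin E$, each of these matrices has a schedule that halves every error in $C\sqrt\kappa\,(1+\log\kappa)^C$ sweeps, where $C=C(\Delta,\gamma,E)$.*

*(ii) If $1/2\in E$, some of these matrices, with arbitrarily large $\kappa$, require at least $\kappa/1080$ sweeps to halve a suitable error.*

*Proof*: For (i), apply Theorem 2 with $\gamma$ replaced by $\min\{\gamma,\operatorname{dist}(1/2,E)\}$. Part (ii) is Example 1. □

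For instance, consider positive definite matrices with a fixed integer diagonal $d$, off-diagonal entries in $\{0,\pm1\}$ and at most $\Delta\ge5$ nonzero entries per row. They fall under (i) for every $d\ge3$, whereas Example 1 has $d=2$.

The second example shows that the exponent $1/2$ in Theorem 2 cannot be lowered.

**Example 2** Let $A$ be tridiagonal, with off-diagonal entries alternately $-1/3$ and $-2/3$. Theorem 2(i) applies with $\Delta=3$ and $\gamma=1/6$. With $x_0=x_{n+1}=0$ we have

$$x^{\mathrm T}Ax=\sum_{j=0}^nc_j(x_j-x_{j+1})^2,\qquad c_j\in\{\tfrac13,\tfrac23\},$$

so $\kappa$ has order $n^2$. Let $b$ be a middle coordinate vector, and start from $x=0$. For the exact solution, $c_j(x_j-x_{j+1})$ is constant on each side of the source, and the two constants have comparable moduli. All $n+1$ terms of the initial error energy are therefore comparable. In the red–black ordering, $k$ sweeps alter only $O(k)$ of these terms, whatever the parameters. Halving the error thus takes at least a constant multiple of $\sqrt\kappa$ sweeps.

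## CONCLUSIONS

On the class $\mathcal A(\Delta,\gamma)$, parameters in $[0,2]$ give square-root acceleration, up to logarithms, whenever the off-diagonal entries stay away from $\pm1/2$. At this value the relaxations with parameter $2$ can generate a finite reflection group. A maximum principle then holds, and in Example 1 it excludes any gain beyond a constant factor. Complex parameters in $|1-\omega|\le1$ restore the acceleration on the whole class.

Theorem 2 is an existence theorem. Its constants are very large, and we give no efficient procedure for finding the schedule. Theorem 1 concerns the reduction of the error by a fixed factor, not the asymptotic convergence factor. Whether (A2) and (A3) can be removed from Theorem 2 remains open.
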